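\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[letterpaper,hmargin=1in,vmargin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\par\noindent\emph{Proof:} }{\nobreak\quad$\Box$\par\medbreak}

\begin{document}

\title{Vehicle Routing on a Tree with Arbitrary Time Windows\\ Is Hard to Approximate Even When One Vehicle Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Minimum Vehicle $OPT=1$ Problem, one vehicle is known to be able to visit every location during its time window, and the goal is to find a small fleet that does so. On a tree with windows of equal length, six vehicles can be found in polynomial time. We show that with arbitrary windows no constant number of vehicles can be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$, even when the tree is a caterpillar and the data are polynomially bounded integers. For $n$ requests with data in binary, even $(\log n)^{1/7-\epsilon}$ vehicles cannot be guaranteed unless NP has randomized quasi-polynomial-time algorithms. When the window lengths fall into a fixed number $h\geq 2$ of classes, each spanning less than a factor of two, the best polynomial-time guarantee on trees lies between $h$ and $12h$, assuming $\mathrm{P}\neq\mathrm{NP}$. In contrast, on a path without service times we find three vehicles for arbitrary windows.
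\end{abstract}

\section{Introduction}

Frederickson and Wittman \cite{FW} considered the problem of servicing all requests on a tree with few vehicles, under the promise that one vehicle is enough. When all time windows have the same length, their algorithm uses six vehicles. A fleet usually has both urgent and patient customers, and so it is natural to ask whether the assumption of equal lengths can be removed.

In this paper we show that, unless $\mathrm{P}=\mathrm{NP}$, it cannot. For every constant $g$, it is NP-hard to distinguish instances on a tree that one vehicle can service from instances that need more than $g$ vehicles. The trees are caterpillars, which model vehicles that drive along a single road and spend some time at each stop. To our knowledge, this is the first result that rules out a constant-factor approximation for fleet size with time windows on trees, with or without the promise.

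The promise $OPT=1$ was studied by Nagarajan and Ravi \cite{NR}, who found 14 vehicles when all requests share a deadline. There was good reason to hope for a constant with arbitrary windows as well. On a star with one request per leaf, minimizing vehicles is the same as non-preemptive machine minimization. For that problem, Chuzhoy, Guha, Khanna, and Naor \cite{CGKN} use $O(OPT^2)$ machines, which is a constant under the promise. Recent work on general values of $OPT$ appears in \cite{MS,Cube}. On the negative side, deciding whether one vehicle suffices is NP-complete even on a path \cite{Tsitsiklis}, but this only excludes ratios below 2. Chuzhoy and Naor \cite{CN} proved superconstant hardness for machine minimization in a version where each job has a list of separate windows. Here every request has a single window.

More is known about the companion problem of servicing as many requests as possible with one vehicle. Bansal et al.\ \cite{BBCM} gave an $O(\log^2 n)$-approximation. Zhao and Xiao \cite{ZX} improved the ratio to $O(\sqrt{\log n/\log\log n})$ and showed that it is tight, even on ultrametrics, unless NP has subexponential-time algorithms. Their hardness theorem compares profits and makes no claim about instances in which every request can be serviced. Running their algorithm repeatedly gives $O(\log^{3/2}n)$ vehicles when one suffices. We show that some power of $\log n$ is necessary on trees, unless NP has randomized quasi-polynomial-time algorithms.

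In Section~\ref{section:prelim}, we define the problem and relate caterpillars to service times. We also note that the expansion technique of \cite{FW} finds $12h$ vehicles when the window lengths fall into $h$ classes, each spanning less than a factor of two.

In Section~\ref{section:cascade}, we build the central gadget, called a \emph{cascade}. One vehicle can service most of a cascade, with a wide choice of what to leave out, and yet $g$ vehicles must also leave something out. It is modeled on the nested integrality gap example for machine minimization \cite{CGKN}, but it uses only deadlines. The release times remain free, so a request that is left out can be given a second opportunity at a much earlier time.

In Section~\ref{section:reduction}, we make cascades compete for these second opportunities and obtain a reduction from approximate graph coloring. Section~\ref{section:hardness} draws the consequences. For fixed $h\geq 2$, it is NP-hard to find fewer than $h$ vehicles on caterpillars with $h$ length classes, so treating the classes separately is optimal up to a constant factor. With data in binary, and under the stronger assumption above, no polynomial-time algorithm guarantees $(\log n)^{1/7-\epsilon}$ vehicles. We do not close the gap between the exponents $1/7$ and $3/2$.

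In Section~\ref{section:path}, we give an algorithm that finds three vehicles for arbitrary windows on a path, whenever one vehicle suffices. Thus, under the promise, travel along a line admits a constant, and so do service times without travel. The hardness comes from their combination.

\section{Service Times and Expansion}
\label{section:prelim}

An instance consists of an edge-weighted tree and $n$ \emph{service requests}, each with a node and a closed \emph{time window}. A \emph{run} is the route of a vehicle that moves at speed at most 1. As in \cite{FW}, it may begin and end at any place and time. It services a request by being at its node during its window. Let $OPT$ be the least number of runs that together service all requests. In the \emph{Minimum Vehicle $OPT=1$ Problem}, we are promised that $OPT=1$ and must service all requests with as few runs as we can. Logarithms are to base 2.

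A \emph{caterpillar} is a tree consisting of a path and leaves attached to it. We will describe caterpillar instances in terms of \emph{jobs} on a line. Job $j$ has a position $x_j$, a duration $p_j>0$, a release time $r_j$, and a deadline $d_j\geq r_j+p_j$. A run services $j$ by stopping at $x_j$ for an interval of length $p_j$ inside $[r_j,d_j]$, and it services one job at a time.

To convert jobs into requests, take a path through the positions of the jobs. For each job $j$, attach a new leaf at $x_j$ by an edge of length $p_j/2$. Place on that leaf a request with window $[r_j+p_j/2,\,d_j-p_j/2]$.

\begin{lemma}
\label{lemma:jobs}
A set of jobs can be serviced by one run if and only if the corresponding requests on the caterpillar can be serviced by one run.
\end{lemma}

\begin{proof}
Identify the midpoint of a job's service interval with the time at which its leaf is visited. The window constraints then agree. A job $j$ with midpoint $t$ can be followed by a different job $j'$ with midpoint $t'$ exactly when $t'-t\geq p_j/2+|x_j-x_{j'}|+p_{j'}/2$. The right side is the distance between the two leaves.
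\end{proof}

We say that an instance has $h$ \emph{length classes} if its window lengths can be covered by $h$ intervals of the form $[\lambda,2\lambda)$ with $\lambda>0$. The following algorithm, CLASS-REPAIR, is a direct adaptation of the one in \cite{FW}. It uses a result of \cite{FW0}: if time is divided into equal half-open periods and every window is one of the periods, then a run servicing the most requests on a tree can be found in polynomial time.

Find the classes greedily and treat each one separately. Scale time and distance so that its lengths lie in $[1,2)$. Expand each window $[r,d]$ to $[\lfloor r\rfloor,\lfloor r\rfloor+3)$, and split the requests into three sets according to $\lfloor r\rfloor \bmod 3$. Apply the algorithm of \cite{FW0} to each set. Output four copies of each resulting run, shifted in time by $-2$, $-1$, $0$, and $1$.

\begin{theorem}
\label{theorem:upper}
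On a tree with $OPT=1$ and $h$ length classes, CLASS-REPAIR services all requests with at most $12h$ runs, in polynomial time.
\end{theorem}

\begin{proof}
Each expanded window contains the original one, so the run found for a set services the whole set in the expanded windows. Suppose that it services a request with original window $[r,d]$ at time $t$. Then $-3<r-t<1$. The shift $\lceil r-t\rceil$ is therefore one of the four shifts, and it moves the visit into $[r,r+1)\subseteq[r,d]$.
\end{proof}

\section{A Cascade of Deadlines}
\label{section:cascade}

Fix integers $g\geq 1$, $m\geq 2$, and $P\geq 1$. A \emph{word} is a sequence of at most $g$ letters from $\{1,\ldots,m\}$, possibly empty. There are
\[
M=1+m+\cdots+m^g<m^{g+1}
\]
words. A word $w$ of length less than $g$ is \emph{inner}, and its children are $w\cdot 1,\ldots,w\cdot m$, in that order. The \emph{subtree} of $w$ consists of all words with prefix $w$. Number the words from 1 to $M$ in postorder, and let $\pi(w)$ be the number of $w$. Define
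\[
B=15P^2,\qquad \rho_w=B^{\pi(w)},\qquad \rho=B^M .
\]
Thus $\rho_w$ is the largest of these values in the subtree of $w$.

For an inner word $w$, let
\[
\sigma(w,a)=\rho_{w\cdot(a+1)}\quad\mbox{for } a<m,\qquad \sigma(w,m)=\rho_w .
\]
Give the empty word position 0, and give $w\cdot a$ the position $z_{w\cdot a}=z_w+\sigma(w,a)$. Finally, let $b_w=\rho_{w\cdot 1}$ if $w$ is inner, and let $b_w=0$ otherwise.

A \emph{cascade} is a set of jobs in which each word owns at most $P$ jobs. Each job of word $w$ has position $z_w$, duration between $b_w+3$ and $b_w+3P$, release time at most 0, and deadline $z_w+\rho_w$.

The \emph{delay} of a vehicle at position $z$ at time $t$ is $t-z$. Delay never decreases. Moving right at full speed leaves it unchanged, servicing a job adds the job's duration, and moving left a distance $\delta$ adds at least $2\delta$, with equality at full speed. A job of $w$ meets its deadline exactly when it is completed with delay at most $\rho_w$.

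For each letter $c$, we define a run by the recursive procedure VISIT$(w)$, which starts at $z_w$ and always travels at full speed. If $w$ is not inner, service the jobs of $w$. Otherwise, take $a=1,\ldots,m$ in turn. If $a\neq c$, travel to $z_{w\cdot a}$ and call VISIT$(w\cdot a)$. If $a=c$, travel to $z_w$ and service the jobs of $w$.

\begin{lemma}
\label{lemma:one}
For every letter $c$, there is a run that leaves position $0$ at time $0$, services all jobs of all words not containing $c$, and reaches position $2\rho$ by time $3\rho$.
\end{lemma}

\begin{proof}
We first show by induction from the leaves that the positions in the subtree of $w$ lie in $[z_w,z_w+2\rho_w]$. Since $\sigma(w,a)\geq 2\rho_{w\cdot a}$, the induction hypothesis places the subtree of $w\cdot a$ in
\begin{equation}
\label{eq:range}
[\,z_w+\sigma(w,a),\; z_w+2\sigma(w,a)\,].
\end{equation}
As $\sigma(w,a)\leq\rho_w$, this completes the induction. Moreover, $\sigma(w,a+1)\geq B\sigma(w,a)$, so the intervals (\ref{eq:range}) occur from left to right as $a$ increases.

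Call VISIT on the empty word at time 0. It services exactly the words that do not contain $c$. Its only leftward moves are the returns to $z_w$ when $c>1$. By (\ref{eq:range}), such a return has length at most $2\sigma(w,c-1)=2\rho_{w\cdot c}$. Each job of an inner word $w$ has duration at most $\rho_{w\cdot1}+3P\leq 2\rho_{w\cdot c}$. Returning to an inner word and servicing it therefore adds at most $(2P+4)\rho_{w\cdot c}$ to the delay. Servicing a word that is not inner adds at most $3P^2\leq B$.

Give a serviced word $w$ the \emph{tag} $\pi(w\cdot c)$ if it is inner, and $\pi(w)$ otherwise. A word with tag $i$ adds at most $(2P+4)B^i$ to the delay. Along the run, the tags are the postorder numbers of the roots of disjoint subtrees, taken from left to right, and so they strictly increase. Every word serviced before $w$ thus has a tag less than $\pi(w)$. So does $w$ itself if it is inner. When the jobs of $w$ are complete, the delay is consequently at most
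\[
3P^2+(2P+4)\sum_{i=1}^{\pi(w)-1}B^i\;\leq\;(3P^2+4P+8)\,B^{\pi(w)-1}\;\leq\;\rho_w .
\]
All deadlines are met. The procedure ends in $[0,2\rho]$ with delay at most $\rho$, and the vehicle can then reach $2\rho$ by time $3\rho$.
\end{proof}

Each word is omitted by at most $g$ of these $m$ runs. Nevertheless, no $g$ runs can cover all of the words, even with a small head start.

\begin{lemma}
\label{lemma:many}
Given at most $g$ runs that start at position $0$ at time $-1$, there is a word none of whose jobs is serviced by any of them.
\end{lemma}

\begin{proof}
We claim that if a run services a job $j$ of an inner word $w$, then for some letter $a$ it services no job in the subtree of $w\cdot a$.

Suppose first that the run services no job of a proper descendant of $w$ before $j$. When $j$ is complete, the delay is at least $-1+\rho_{w\cdot1}+3>\rho_{w\cdot1}$. It is then too late for every job in the subtree of $w\cdot 1$, and we take $a=1$.

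Otherwise, let $a'$ be the largest letter such that the run services a job in the subtree of $w\cdot a'$ before $j$. By (\ref{eq:range}), the run moves left at least $\sigma(w,a')$ to reach $j$. Its delay at $j$ is then at least $2\sigma(w,a')-1>\sigma(w,a')$. Because $j$ meets its deadline and $\sigma(w,m)=\rho_w$, we have $a'<m$. Take $a=a'+1$. No job in the subtree of $w\cdot a$ is serviced before $j$, by the choice of $a'$. None is serviced after $j$, because the delay exceeds $\sigma(w,a')=\rho_{w\cdot a}$. This proves the claim.

Now suppose that every word has a serviced job, and let $w_0$ be the empty word. For $i=0,\ldots,g$, let $R_i$ be a run that services a job of $w_i$. If $i<g$, let $w_{i+1}$ be a child of $w_i$ in whose subtree $R_i$ services nothing. That subtree contains $w_{i+1},\ldots,w_g$, so $R_i$ differs from $R_{i+1},\ldots,R_g$. We have found $g+1$ different runs, a contradiction.
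\end{proof}

\section{From Coloring to Routing}
\label{section:reduction}

Let $G=(V,E)$ be a graph with $N$ vertices, at least one edge, and chromatic number $\chi(G)$. Let $k\geq2$ and $g\geq1$ be integers. Let $s$ be the least integer with $2^s>g^2$, and set $m=k^s$. We will construct an instance that one vehicle can service if $\chi(G)\leq k$, and that $g$ vehicles cannot service if $\chi(G)>M$.

We first replace the edges of $G$ by larger sets, using a standard property of lexicographic powers. Let $\mathcal K_0$ contain just the one-element set $V^0$. For $i\geq1$, let $\mathcal K_i$ consist of the subsets of $V^i$ of the form
\[
(\{\alpha\}\times K)\cup(\{\beta\}\times K'),\qquad \alpha\beta\in E,\quad K,K'\in\mathcal K_{i-1}.
\]
Write $U=V^s$ and $\mathcal K=\mathcal K_s$. Every set in $\mathcal K$ has $2^s$ elements, where $g^2<2^s\leq 2g^2$. From $|\mathcal K_i|\leq N^2|\mathcal K_{i-1}|^2$ we get $|\mathcal K|\leq N^{2(2^s-1)}\leq N^{4g^2}$.

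\begin{lemma}
\label{lemma:product}
If $\chi(G)\leq k$, then $U$ has a coloring with $m$ colors in which no set of $\mathcal K$ repeats a color. If $\chi(G)>M$, then every coloring of $U$ with $M$ colors makes some set of $\mathcal K$ monochromatic.
\end{lemma}

\begin{proof}
For the first statement, apply a proper $k$-coloring of $G$ to each coordinate. Two elements of a set in $\mathcal K$ hold adjacent vertices in the first coordinate where they differ, so their colors differ.

We prove the second statement for $V^i$ and $\mathcal K_i$ by induction, the case $i=0$ being trivial. For each $\alpha\in V$, there is a monochromatic set $\{\alpha\}\times K_\alpha$ with $K_\alpha\in\mathcal K_{i-1}$. Give $\alpha$ the color of that set. Since $\chi(G)>M$, the ends of some edge $\alpha\beta$ get the same color. The union of their two sets is a monochromatic member of $\mathcal K_i$.
\end{proof}

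Let $P=M|\mathcal K|$, and use the quantities of Section~\ref{section:cascade} for these values of $g$, $m$, and $P$. Number the pairs $(w,K)$, where $w$ is a word and $K\in\mathcal K$, from 1 to $P$. If $(w,K)$ has number $i$, let
\[
p(w,K)=b_w+3i .
\]
Every $b_w$ is a multiple of $B$, and $B$ is a multiple of 3 greater than $3P$. Hence the values $p(w,K)$ are distinct positive multiples of 3. Identify $U$ with $\{0,\ldots,|U|-1\}$.

Next we lay out an \emph{itinerary}, which is a sequence of \emph{checkpoints} joined by \emph{legs}. A checkpoint has a position and lasts one unit of time. The first is at position 0 during $[0,1]$. A leg from position $y$ to position $y'$ with \emph{allowance} $A$ lasts $|y-y'|+A$. It begins when one checkpoint ends and ends when the next begins. The legs come in three stages.

\begin{enumerate}
\item Take the pairs $(w,K)$ in decreasing order of $p(w,K)$. For each pair, repeat the following $g$ times: a leg from 0 to $4\rho|U|$ with allowance $p(w,K)$, called a \emph{pass} for $(w,K)$, and then a leg back to 0 with allowance 0.
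\item Add a leg from 0 to $S$ and a leg back to 0, both with allowance 0. Here $S$ is the total duration of all checkpoints and of all legs in Stages 1 and 3. This stage serves only to make the window lengths nearly equal.
\item For $u=0,\ldots,|U|-1$, add a leg from $4\rho u$ to $4\rho u+2\rho$ with allowance $\rho$, called the \emph{cascade leg} of $u$. Follow it by a leg to $4\rho(u+1)$ with allowance 0.
\end{enumerate}

The itinerary lasts $3S$. Let $\tau_u$ be the time at which the cascade leg of $u$ begins. For each pair $(w,K)$ and each $u\in K$, create a \emph{main job} $J(w,K,u)$ at position $4\rho u+z_w$ with duration $p(w,K)$. It is released when the first pass for $(w,K)$ begins, and its deadline is $\tau_u+z_w+\rho_w$. This deadline is no later than the end of the cascade leg of $u$. For fixed $u$, the main jobs form a cascade, translated by $4\rho u$ in space and $\tau_u$ in time.

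So far nothing obliges a vehicle to follow the itinerary. To enforce it, we place a miniature hard instance at each checkpoint. Recursion is also used to force additional machines in \cite{CN}. We define instances $I_0,\ldots,I_g$, where the data of $I_\ell$ are integers in $[0,T_\ell]$. Instance $I_0$ is one job at position 0 with duration 1 and window $[0,2]$, and $T_0=2$.

For $\ell\geq1$, instance $I_\ell$ consists of the main jobs and one copy of $I_{\ell-1}$ for each checkpoint. In every copy, time and space are both divided by $3T_{\ell-1}$. For a checkpoint at position $y$ during $[\tau,\tau+1]$, translate the copy by $y$ in space and $\tau+1/3$ in time. Its positions then lie in $[y,y+1/3]$ and its windows lie in $[\tau+1/3,\tau+2/3]$. Finally, multiply all data by $3T_{\ell-1}$ to make them integers, so that we may take $T_\ell=9S\,T_{\ell-1}$. This last scaling does not affect the number of runs needed, and we ignore it in the next two proofs.

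\begin{lemma}
\label{lemma:complete}
If $\chi(G)\leq k$, then one run services all of $I_\ell$, for $0\leq\ell\leq g$.
\end{lemma}

\begin{proof}
We use induction on $\ell$, the case $\ell=0$ being clear. The run follows the itinerary. At a checkpoint, it uses the first third of the time unit to reach the first job of the copy, the second third to service the copy, and the last third to return.

Let $c:U\rightarrow\{1,\ldots,m\}$ be the coloring from Lemma~\ref{lemma:product}. On the cascade leg of $u$, follow the run of Lemma~\ref{lemma:one} for the letter $c(u)$. This services $J(w,K,u)$ unless $c(u)$ occurs in $w$.

Now fix a pair $(w,K)$. The elements of $K$ have distinct colors and $w$ has at most $g$ letters, so at most $g$ of the jobs $J(w,K,u)$ remain. Each of the $g$ passes for $(w,K)$ lies within their windows, goes by all of their positions, and has an allowance equal to their duration. Service one of them on each pass until none remain.
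\end{proof}

\begin{lemma}
\label{lemma:sound}
If $\chi(G)>M$, then $\ell$ runs cannot service all of $I_\ell$, for $0\leq\ell\leq g$.
\end{lemma}

\begin{proof}
Again we use induction, the case $\ell=0$ being clear. Suppose that $\ell\geq 1$ runs service $I_\ell$. No $\ell-1$ runs can service a copy of $I_{\ell-1}$. Therefore \emph{every} run services a job in the copy at \emph{every} checkpoint. Mark one such service for each run and each checkpoint. The part of a run between consecutive marked services is its \emph{portion} of the corresponding leg. The windows of main jobs lie between the first and last checkpoints, so each main job is serviced within a portion.

Consider a leg from $y$ at time $\tau$ to $y'$ at time $\tau'$, with allowance $A$. A portion of it begins within distance $1/3$ of $y$, no earlier than $\tau-2/3$. It ends within distance $1/3$ of $y'$, no later than $\tau'+2/3$. It can thus be extended to a run that starts at $y$ at time $\tau-1$ and reaches $y'$ by time $\tau'+1$. The time that this run spends on service, plus its travel in excess of $|y-y'|$, is at most $A+2$.

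We claim that $J(w,K,u)$ can be serviced only in a portion of a pass for $(w,K)$ or of the cascade leg of $u$. The other possibilities are excluded as follows.
\begin{itemize}
\item A leg with allowance 0 permits at most 2 units of service, and $p(w,K)\geq3$.
\item A portion of a pass for an earlier pair ends before the job is released.
\item A pass for a later pair has allowance at most $p(w,K)-3$, and so permits at most $p(w,K)-1$ units of service.
\item The cascade leg of $u'<u$ ends at least $2\rho$ to the left of the job. Reaching the job takes excess travel of at least $4\rho>\rho+2$.
\item A portion of the cascade leg of $u'>u$ begins after the job's deadline.
\end{itemize}

For each $u$, apply Lemma~\ref{lemma:many} to the $\ell\leq g$ extended portions of the cascade leg of $u$. We obtain a word $w(u)$ such that no job $J(w(u),K,u)$ is serviced in those portions. The map $u\mapsto w(u)$ colors $U$ with $M$ colors. By Lemma~\ref{lemma:product}, there are a word $w$ and a set $K\in\mathcal K$ with $w(u)=w$ for all $u\in K$.

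All of the jobs $J(w,K,u)$ with $u\in K$ must therefore be serviced on the $g$ passes for $(w,K)$. A portion of such a pass holds at most one of them, since $2p(w,K)>p(w,K)+2$. At most $g\ell\leq g^2$ of them are serviced. But $|K|>g^2$, a contradiction.
\end{proof}

\begin{theorem}
\label{theorem:reduction}
Given $G$, $k$, and $g$ as above, one can construct in time $(kN)^{O(g^3)}$ an instance on a caterpillar, with integer data and $g+1$ length classes, such that
\[
\chi(G)\leq k\ \Longrightarrow\ OPT=1,
\qquad\quad
\chi(G)\geq k^{s(g+1)}\ \Longrightarrow\ OPT>g .
\]
For fixed $k$ and $g$, the data are bounded by a polynomial in the number of requests.
\end{theorem}

\begin{proof}
Double the data of $I_g$ and apply Lemma~\ref{lemma:jobs}. Since $M<m^{g+1}=k^{s(g+1)}$, the two implications follow from Lemmas~\ref{lemma:complete} and~\ref{lemma:sound}.

The window of a main job lies within the itinerary. It contains Stage 2, which lasts $2S$, and also a pass that lasts longer than the job. Before scaling, the window of the corresponding request thus has length between $2S$ and $3S$. All copies of $I_{\ell-1}$ in $I_\ell$ have the same scale. Each level of the recursion therefore adds one length class to the single class of $I_0$.

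Each of $M$, $|U|$, and $P$ is at most $(kN)^{O(g^2)}$. There are $2gP+2|U|+3$ checkpoints and at most $2g^2P$ main jobs, so $I_g$ has $(kN)^{O(g^3)}$ jobs. It has at least $N$ jobs, since every checkpoint holds one. The largest number is at most $2T_g=4(9S)^g$, where $S\leq(15P^2)^M(kN)^{O(g^2)}$. Every number thus has $(kN)^{O(g^2)}$ bits, which gives the time bound. For fixed $k$ and $g$, the exponent $M$ is a constant and the numbers are polynomial in $N$.
\end{proof}

\section{Hardness on a Tree When a Single Vehicle Suffices}
\label{section:hardness}

We now combine the reduction with two known results on coloring. The first is due to Wrochna and \v{Z}ivn\'y \cite{WZ}: for every fixed $k\geq4$, it is NP-hard to distinguish graphs with $\chi(G)\leq k$ from graphs with $\chi(G)\geq\binom{k}{\lfloor k/2\rfloor}$. The earlier superpolynomial gap of Khot \cite{Khot} would also suffice.

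\begin{theorem}
\label{theorem:constant}
For every fixed $h\geq2$, it is NP-hard to distinguish $OPT=1$ from $OPT\geq h$, even on caterpillars with $h$ length classes and polynomially bounded integer data. Hence, unless $\mathrm P=\mathrm{NP}$, the Minimum Vehicle $OPT=1$ Problem on trees with arbitrary windows has no polynomial-time constant-factor approximation.
\end{theorem}

\begin{proof}
Let $g=h-1$, which fixes $s$. Choose a constant $k\geq4$ with $\binom{k}{\lfloor k/2\rfloor}\geq k^{s(g+1)}$, and apply Theorem~\ref{theorem:reduction}. This proves the first statement. An algorithm that finds at most $g$ runs whenever $OPT=1$ would distinguish the two cases: run it up to its polynomial time bound, and check whether it has produced at most $g$ runs that service all requests.
\end{proof}

By Theorems~\ref{theorem:upper} and~\ref{theorem:constant}, if $\mathrm P\neq\mathrm{NP}$, the best polynomial-time guarantee on trees with a fixed number $h\geq2$ of length classes lies between $h$ and $12h$.

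The second result is due to Khot and Ponnuswami \cite{KP}. Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$. Then for every fixed $\gamma>0$, the chromatic number of an $N$-vertex graph cannot be approximated within a factor of $N/2^{(\log N)^{3/4+\gamma}}$. Their proof is a randomized quasi-polynomial-time reduction, so it excludes quasi-polynomial-time algorithms as well as polynomial-time ones. We use it in this form.

\begin{theorem}
\label{theorem:polylog}
Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$, and fix $0<\epsilon<1/7$. Then no polynomial-time algorithm for the Minimum Vehicle $OPT=1$ Problem on caterpillars, with $n$ requests and data in binary, always uses $O((\log n)^{1/7-\epsilon})$ vehicles.
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. Given a graph $G$ with at least one edge and with $N$ sufficiently large, set
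\[
\Lambda=\log N,\qquad k=\left\lceil 2^{\Lambda^{3/4+\epsilon/2}}\right\rceil,\qquad g=\left\lfloor\Lambda^{1/4-\epsilon}\right\rfloor .
\]
Let $Q=k^{s(g+1)}$. Since $s=O(\log\Lambda)$, we have $\log Q=O(\Lambda^{1-\epsilon/2}\log\Lambda)$, and so $Q\leq N/k$.

The instance of Theorem~\ref{theorem:reduction} is built in time $2^{O(g^3\Lambda)}\leq 2^{O(\Lambda^{7/4})}$. In particular, $\log n=O(\Lambda^{7/4})$. If $OPT=1$, the algorithm uses $O(\Lambda^{1/4-7\epsilon/4})$ runs, which is at most $g$.

Run the algorithm up to its time bound. If it returns at most $g$ runs that service all requests, then $\chi(G)<Q$, and we report $Q$. Otherwise $\chi(G)>k$, and we report $N$. In both cases the reported value lies between $\chi(G)$ and $(N/k)\chi(G)$. The total time is quasi-polynomial in $N$, contradicting the result of \cite{KP} with $\gamma=\epsilon/2$.
\end{proof}

The run in Lemma~\ref{lemma:complete} starts at position 0 at time 0, while Lemma~\ref{lemma:sound} allows runs to start anywhere. Both theorems therefore also hold when all vehicles must start from a common depot.

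\section{Vehicle Routing on a Path with Arbitrary Windows}
\label{section:path}

We finally show that the leaves of the caterpillar are necessary. Let the tree be a path, viewed as an interval of the real line, and let request $j$ have position $x_j$ and window $[r_j,d_j]$. Service is instantaneous. We may let runs leave the interval, because projecting a run onto the interval preserves its visits and does not increase its speed. We consider times from the earliest release to the latest deadline.

Algorithm THREE-RUNS begins by computing
\[
e_j(t)=\max\{t-r_j,\;d_j-t\},\qquad
L(t)=\max_j\,\bigl(x_j-e_j(t)\bigr),\qquad
H(t)=\min_j\,\bigl(x_j+e_j(t)\bigr).
\]
A run that services $j$ is within distance $e_j(t)$ of $x_j$ at every time $t$. A run that services all requests therefore stays between $L$ and $H$. In particular, $L\leq H$ when $OPT=1$. Both functions are piecewise linear with slopes $\pm1$, and they are the first two runs of the output.

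The third run $Z$ bounces between them. It starts on $L$ and moves right at full speed for as long as it can without exceeding $H$. It then moves left at full speed for as long as it can without falling below $L$, and it continues to alternate in this way.

\begin{theorem}
\label{theorem:path}
Algorithm THREE-RUNS is a polynomial-time 3-approximation for the Minimum Vehicle $OPT=1$ Problem on a path with arbitrary windows and instantaneous service.
\end{theorem}

\begin{proof}
Since $L$ and $H$ have speed 1, we have $L\leq Z\leq H$ at all times. When $Z$ turns left, it is on $H$ and $H$ is about to decrease, so $Z$ follows a piece of $H$ for a positive time. When it turns right, it likewise follows a piece of $L$. All pieces of $L$ and $H$ lie on $O(n)$ lines of slope $\pm1$ determined by the requests. A run of speed at most 1 cannot return to such a line after leaving it. Each of the three runs thus has $O(n)$ pieces and can be computed in polynomial time.

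Suppose that none of them services request $j$. At the time when an optimal run services $j$, we have $L\leq x_j\leq H$. By continuity, $L<x_j<H$ throughout $[r_j,d_j]$, and $Z$ stays on one side of $x_j$ during this window. Assume that $Z>x_j$, the other case being symmetric. Then $Z$ does not touch $L$ during the window. Once it moves left, it keeps moving left until $d_j$.

Let $\lambda=(d_j-r_j)/2$ and $\mu=r_j+\lambda$. We have
\[
Z(\mu)\;\leq\;H(\mu)\;\leq\;x_j+\lambda\;<\;Z(r_j)+\lambda .
\]
Hence $\lambda>0$, and $Z$ moves left at some time between $r_j$ and $\mu$. It then moves left throughout $[\mu,d_j]$. This gives $Z(d_j)=Z(\mu)-\lambda\leq x_j$, a contradiction.
\end{proof}

\end{document}
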